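# Sample Size Requirements in a Class of Potential Outcomes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navjeevan, Pinto, and Santos (2023) show that, with a discrete instrument, causal parameters identified by support restrictions on response types can be estimated at the root-$n$ rate. This paper determines how large the constant in that rate can be. We consider a binary treatment, bounded outcomes, no covariates, and a uniformly randomized factorial design with $q$ cells that satisfies partial monotonicity. Let $w$ be the largest number of cells that monotonicity leaves mutually unranked. We study the sample size needed to estimate, to fixed accuracy, an identified average effect for at least a quarter of the population. In the worst case over further support restrictions, it is of order $q^2$ if $w=1$ and $q^4$ if $w=2$. If $w\ge3$ it is exponential in $q$, with logarithm $q\log w+O(q)$. A simple threshold model with 55 cells already requires over six billion observations. We also bound the cost of estimating type shares without the outcome. With a binary treatment, any instrument, no covariates, and no joint support restrictions on outcomes and types, the efficiency bound rises by a factor of at most $(1/p_a+1/p_n)/4$, where $p_a$ and $p_n$ are the shares of always-takers and never-takers. This constant is sharp. Without always-takers the factor can reach $q^{(1/3-o(1))q}$.

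## 1 Introduction

Instrumental variable models with heterogeneous effects obtain identification by restricting how individuals respond to the instrument. Imbens and Angrist (1994) require the responses to be monotone in a single ranking of the instrument values. Mogstad, Torgovitsky, and Walters (2021) allow a partial ranking, and Heckman and Pinto (2018) treat unordered choices. Navjeevan, Pinto, and Santos (2023), henceforth NPS, place these models in one framework. For a discrete instrument and support restrictions on types, they show that identification amounts to the solvability of a finite linear system. Any solution provides weights for a root-$n$ consistent estimator, and the system can serve as a guide to devising new models.

In this paper, we ask how far these guarantees can be strengthened. NPS assume that instrument values and types have probabilities bounded away from zero. One might hope that such conditions keep the variance moderate, or that a large variance reflects a poor choice of estimator. Our main result shows that both hopes fail, and it locates the point at which they do.

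The result concerns a binary treatment, bounded outcomes, and a factorial experiment with $q$ cells and no covariates. The researcher maintains partial monotonicity, may exclude further types, and seeks an identified local average treatment effect (LATE) for a large group. The worst-case sample size is governed by the width $w$ of the monotonicity order. It is of order $q^2$ for $w=1$ and $q^4$ for $w=2$. For $w\ge3$ it is exponential, and equals $w^q$ up to a factor $e^{O(q)}$. The running example of NPS, once its continuous instrument is discretized, has width two. Giving its binary instrument a third value crosses the threshold.

The lower bounds apply to all estimators. They persist if the type shares are known and if cells are assigned adaptively. The superexponential bounds use artificial support restrictions, but exponential growth occurs in an elementary choice model, which we present in Section 3.

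Our second result concerns the part of the variance that can be avoided. NPS estimate features of the type distribution from treatments and instruments alone, and caution that their estimators may be inefficient in overidentified models. For a binary treatment and outcomes with unrestricted joint support, we find the sharp bound on the cost of discarding the outcome. It depends only on the shares of always-takers and never-takers. When there are no always-takers, the cost can be superexponential in $q$.

This paper contributes to work on the gap between identification and estimation; see Khan and Tamer (2010) and Maclaren and Nicholson (2019). The closest result in spirit is due to Schulman and Srivastava (2016), who construct causal graphs in which an identified effect is extremely sensitive to errors in the observed distribution. Goff (2024) characterizes the identified LATEs and enumerates them for binary and ternary instruments. We know of no earlier worst-case sample size bounds for this class of models.

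Our construction uses the ill-conditioned binary matrices of Alon and Vu (1997), who built on Håstad (1994) to solve a problem of Graham and Sloane (1984). When no cells are ranked, the exponent $q\log q$ is essentially a statistical consequence of their theorem. Under monotonicity such matrices fit only inside sets of unranked cells, and the main step is to link many of them so that their effects multiply. The break between two and three has an analogue for transportation problems (De Loera and Onn, 2006).

Section 2 describes the model and Section 3 works through an example. Section 4 derives the sample size bounds, Section 5 studies the role of outcomes, and Section 6 concludes. Proofs are in the Appendix. References to results in NPS follow their October 2023 version.

## 2 The Model

Each unit has potential outcomes $Y^*=(Y^*(0),Y^*(1))$ and a type $T^*$, which maps instrument values to treatments. We observe the instrument $Z$, the treatment $T=T^*(Z)$, and the outcome $Y=Y^*(T)$.

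**Assumption 2.1.** (i) $Z$ is uniform on a set $\mathbf Z$ of $q\ge2$ cells and is independent of $(Y^*,T^*)$. (ii) $Y^*\in[0,1]^2$, and $T^*$ belongs to a known set $\mathbf R^*$ of maps from $\mathbf Z$ to $\{0,1\}$. (iii) The sample consists of $n$ independent draws of $(Y,T,Z)$.

We call $\mathbf R^*$ the selection model. Given a nonempty group $A\subseteq\mathbf R^*$, let $\mathcal Q$ be the set of laws $Q$ of $(Y^*,T^*)$ that satisfy Assumption 2.1(ii) and $Q(T^*\in A)\ge1/4$. The parameter of interest is

$$\lambda_Q=E_Q[Y^*(1)-Y^*(0)\mid T^*\in A].$$

It is identified on $\mathcal Q$ if and only if, for each $t\in\{0,1\}$, there are weights $\nu_t$ with

$$\sum_{z\in\mathbf Z}\nu_t(z)\,1\{t^*(z)=t\}=1\{t^*\in A\}\quad\text{for all }t^*\in\mathbf R^*.\tag{1}$$

This criterion is due to NPS (Corollary 4.4) and Goff (2024). The Appendix includes a short proof.

**Definition 2.1.** The required sample size $n(\mathbf R^*,A)$ is the least $n\ge1$ for which some estimator satisfies $|\hat\lambda-\lambda_Q|<0.01$ with probability at least $2/3$ under every $Q\in\mathcal Q$.

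We represent monotonicity by a partial order $\preceq$ on $\mathbf Z$. A type is *monotone* if $z\preceq z'$ implies $t^*(z)\le t^*(z')$. Equivalently, the cells at which it is treated form an upper set. An *antichain* is a set of cells no two of which are ranked, and the *width* $w$ is the size of the largest antichain.

**Definition 2.2.** $N(\preceq)$ is the maximum of $n(\mathbf R^*,A)$ over selection models consisting of monotone types and groups whose LATE is identified.

A design is *factorial* if $\mathbf Z$ is a product of finite sets, each either totally ordered or unordered. Here $z\preceq z'$ means that the two cells agree in every unordered factor and that $z'$ is weakly larger in every ordered factor.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.1 Examples

**Example 2.1.** The condition of Imbens and Angrist (1994) corresponds to one ordered factor, so $w=1$.

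**Example 2.2.** Example 2.5 of NPS combines a binary instrument for college proximity with a monotone instrument for local earnings. If these take $b$ and $m$ values, then $q=bm$ and $w=\min\{b,m\}$.

**Example 2.3.** With $k$ binary encouragements, each weakly raising take-up, $q=2^k$ and $w=\binom{k}{\lfloor k/2\rfloor}$.

**Example 2.4.** With $q$ judges and no monotonicity assumption, there is one unordered factor and $w=q$.

## 3 Subsidies and Messages

Before stating the general results, we show how the difficulty arises. An experiment crosses a message $j\in\{1,\dots,b\}$ with a subsidy $s\in\{0,\dots,m\}$. Each individual has a cost $K\in\{1,\dots,m\}\cup\{\infty\}$ and is receptive to one message $J$, which is worth one unit of subsidy to her. Thus

$$T^*(j,s)=1\{s+1\{j=J\}>K\}.\tag{2}$$

The joint distribution of $(K,J,Y^*)$ is unrestricted. Let $A=\{K\le m\}$ consist of everyone who takes the treatment in some cell.

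The LATE for this group is identified. For $t=1$, system (1) is solved by

$$\nu_1(j,s)=(1-b)^{m-s}\quad\text{for }s\ge1,\tag{3}$$

and the unsubsidized cells deliver a solution for $t=0$. With one message, (3) uses only the highest subsidy. With two messages the weights are $\pm1$, and with three or more they grow geometrically. The reason is that take-up at subsidy $s$, averaged over messages, equals $Q(K<s)+Q(K=s)/b$. Solving for $Q(K\le s)$ multiplies any error in $Q(K<s)$ by $b-1$.

No estimator escapes this growth. Take five messages and ten positive subsidies, so that there are 55 cells. Appendix A.3 exhibits two populations with the following properties:

- They have the same type shares. The group $A$ is 75% of the population, and every type has share at least $1/200$.
- Take-up rises from zero without a subsidy to about 43% at the highest subsidy.
- The outcome is binary, and the LATE is $+0.1$ in one population and $-0.1$ in the other.

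Any test that tells the two apart with error probabilities at most $1/3$ needs more than $6\times10^9$ observations. Identification is just as fragile. If about one person in seven million accepts every positive subsidy, contrary to (2), the two populations can be made observationally equivalent.

## 4 Sample Size

### 4.1 Two Key Lemmas

For $h:\mathbf R^*\to\mathbb R$, write $h(A)=\sum_{t^*\in A}h(t^*)$ and $Bh(z)=\sum_{t^*}h(t^*)t^*(z)$. If treated outcomes are perturbed in the direction $h$, the LATE moves in proportion to $h(A)$ and the data move in proportion to $Bh$. Our first lemma turns this into a lower bound by Le Cam's two-point method.

**Lemma 4.1.** Let Assumption 2.1 hold, let the LATE for $A\subsetneq\mathbf R^*$ be identified, and let $h\neq0$ satisfy $|h(A)|\ge\|h\|_1/16$.

(i) Let $\omega_A$ be uniform on $A$, let $\omega_0$ be a distribution on $\mathbf R^*\setminus A$, and set
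$$\omega=\frac{|h|}{2\|h\|_1}+\frac{\omega_A}{4}+\frac{\omega_0}{4}.$$
Suppose $\omega(t^*(z)=1)\ge\beta$ whenever $Bh(z)\ne0$. Then there are $Q_\pm\in\mathcal Q$ with type shares $\omega$, binary outcomes, and LATEs $\pm h(A)/(8\|h\|_1\omega(A))$ such that any test between them with error probabilities at most $1/3$ requires
$$n\ge\frac{4\beta}{9}\,\frac{\|h\|_1^2}{\|Bh\|_\infty^2}.$$
This holds under any rule for assigning cells, including adaptive ones. The same bound holds for $n(\mathbf R^*,A)$.

(ii) If outcomes are binary and $Q$ gives probability at least $\varepsilon>0$ to every point of $\{0,1\}^2\times\mathbf R^*$, then the efficiency bound for $\lambda_Q$ is at least $\varepsilon\, h(A)^2/\|Bh\|_\infty^2$.

The second lemma constructs $h$. Let $\psi(r)$ be the largest absolute value of an entry of the inverse of an invertible $r\times r$ matrix with entries in $\{0,1\}$, and set $\psi(0)=0$. Alon and Vu (1997) prove that $\psi(r)\ge r^{r/2}2^{-(2+o(1))r}$. Define $\gamma_b=\max\{b-1,\psi(b-2)\}$. Their theorem implies

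$$\gamma_b^2\ge(cb)^b\ \text{ for }b\ge2,\qquad \gamma_b\ge(1+c)^b\ \text{ for }b\ge3.\tag{4}$$

**Lemma 4.2.** Let $\mathbf Z$ be partitioned into $U,L_1,\dots,L_k,D$, where $U$ and $D$ may be empty. Suppose that $U_i=U\cup L_1\cup\dots\cup L_i$ is an upper set for $0\le i\le k$, and that $L_i$ is an antichain of size $b_i\ge2$. Suppose also that $b_i\ge3$ for $1<i<k$ and that $\Gamma=\prod_i\gamma_{b_i}\ge6$. Set $L=\bigcup_iL_i$.

Then there are a group $A$ of $|L|$ monotone types, a selection model $\mathbf R^*=A\cup\{1_U\}$, and a function $h$ such that
$$\sum_{t^*}h(t^*)=0,\qquad Bh=1_L,\qquad |h(A)|\ge\max\{\Gamma-1,\ \|h\|_1/16\}.$$
System (1) is solvable for $t=1$. If $D\ne\emptyset$, it is also solvable for $t=0$.

In words, an antichain of size $b$ amplifies errors by a factor of at least $\gamma_b$, and successive antichains compound. Since $\gamma_2=1$ and $\gamma_3=2$, compounding begins at size three.

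### 4.2 Main Result

**Theorem 4.1.** Let Assumption 2.1 hold and let $\preceq$ have width $w$.

(i) For every partial order,
$$N(\preceq)\le\begin{cases}Cq^2&\text{if }w=1,\\ Cq^4&\text{if }w=2,\\ Cq^4w^q&\text{if }w\ge3.\end{cases}$$

(ii) For every factorial design,
$$N(\preceq)\ge\begin{cases}cq^2&\text{if }w=1,\\ cq^4&\text{if }w=2,\\ c\max\{1+c,\ cw\}^q&\text{if }w\ge3.\end{cases}$$

The upper bounds are attained by a ratio of sample averages built from the NPS weights, for a suitable solution of (1). In factorial designs, therefore, no method improves on those weights in the worst case by more than a constant factor if $w\le2$, or a factor $e^{O(q)}$ if $w\ge3$.

For $w\ge3$ and large $q$, the lower bound is obtained with at most $q$ types, each of share at least $1/(4q)$. Rare cells and rare types are thus not its source. Nor is the difficulty confined to specially chosen distributions. By Lemma 4.1(ii), the efficiency bound in these models is at least $\varepsilon(\Gamma-1)^2$ at every distribution that the lemma covers.

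**Remark 4.1.** Monotonicity alone is harmless. Suppose $\mathbf R^*$ contains every monotone type. The types treated on $\{z':z'\succeq z\}$ and on $\{z':z'\succ z\}$ differ only at $z$. Hence (1) forces $|\nu_t(z)|\le1$, and (5) below gives $n(\mathbf R^*,A)\le Cq^2$. Large weights come from the additional exclusions that are imposed to identify more parameters.

#### 4.2.1 Examples Revisited

In Example 2.1, $N$ is of order $q^2$. In Example 2.2 with a binary first instrument, it is of order $m^4$. For $3\le b\le m$ it is exponential in $bm$, with $\log N=bm\log b+O(bm)$.

In Example 2.3, $\log N=2^k(k\log2-\tfrac12\log k+O(1))$. In Example 2.4, $\log N=q\log q+O(q)$. Monotonicity in each of $k$ binary instruments thus leaves the leading term where it would be with no monotonicity at all.

### 4.3 Special Case: Types

A similar threshold governs type shares when the treatment takes values in $\{0,\dots,d-1\}$ with $d\ge2$. Retain Assumption 2.1 with $d$ potential outcomes, and impose no monotonicity. Let $N_{q,d}$ be the largest sample size needed to estimate an identified share $Q(T^*\in A)$. Accuracy is as in Definition 2.1, now over all $Q$ with types in $\mathbf R^*$, and the maximum is over all $\mathbf R^*$ and $A$.

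**Theorem 4.2.** If $q=2$, then $N_{q,d}\le Cd^2$. If $q\ge3$ and $\bar q=q(d-1)$, then
$$c\max\{1+c,\ cq\}^{\bar q}\le N_{q,d}\le(Cq)^{\bar q}.$$

A binary instrument, as in the empirical application of NPS, thus guarantees a requirement that is polynomial in the number of treatments. A ternary instrument does not.

## 5 Efficiency Bound

Theorem 4.2 of NPS gives conditions under which outcomes are of no help in identifying $E[\ell(T^*)]$, and their estimator of this parameter does not use them. We now determine how much precision can be lost as a result. In this section the instrument may be continuous.

**Assumption 5.1.** (i) $T$ is binary, $Z\sim P_Z$ is independent of $(Y^*,T^*)\sim Q$, and $t^*(z)$ is jointly measurable in $(t^*,z)$. (ii) $Q$ and the product of the marginal laws of $Y^*(0)$, $Y^*(1)$, and $T^*$ are mutually absolutely continuous. (iii) $\ell$ is a known bounded function of $T^*$.

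Following NPS, define
$$\Upsilon\kappa(y_0,y_1,t^*)=\int\kappa(y_{t^*(z)},t^*(z),z)\,dP_Z(z).$$
Let $V$ be the infimum of $\operatorname{Var}\kappa(Y,T,Z)$ over square integrable $\kappa$ with $\Upsilon\kappa=\ell$ almost surely under $Q$. Let $V_T$ be the same infimum over functions of $(T,Z)$ alone. An infimum over the empty set is infinite.

When finite, $V$ and $V_T$ are the efficiency bounds with and without the outcome, in the model whose only support restrictions are those of $Q$. This follows from Theorem 5.5(i) of NPS. Without covariates, that theorem gives the bound as the squared distance from any solution $\kappa$ to $\{s:\Upsilon s\text{ is constant}\}$, and this distance equals the infimum above.

Let $p_a=Q(T^*\equiv1)$ and $p_n=Q(T^*\equiv0)$.

**Theorem 5.1.**

(i) If Assumption 5.1 holds and $p_a,p_n>0$, then
$$V\le V_T\le\frac14\Big(\frac1{p_a}+\frac1{p_n}\Big)V.$$

(ii) For every $p_a,p_n\in(0,1/2)$, the constant in (i) cannot be lowered. This is so even with finitely many outcome values and finitely many binary instruments, in each of which treatment is monotone.

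(iii) For every multiple of three $q\ge9$, there are a model satisfying Assumption 5.1 and a group $A$ such that, for $\ell=1_A$,
$$V\le q\qquad\text{and}\qquad V_T\ge(cq)^{q/3}.$$
The model has a uniform instrument with $q$ values, binary outcomes, equal type shares, and no always-takers.

Part (i) extends the first-stage principle of NPS from identification to precision. If always-takers and never-takers each make up at least a tenth of the population, outcomes can lower the efficiency bound by a factor of at most five. If both shares are positive, outcomes cannot make an infinite $V_T$ finite.

Part (iii) shows that without always-takers the improvement can be superexponential. The estimator that achieves it is unbiased throughout the model. Its variance is small at distributions under which the outcome is very informative about membership in $A$.

## 6 Conclusion

With discrete instruments, solvability of the identifying equations says little about the sample size they demand. For a binary treatment and monotonicity of width at most two, it guarantees a polynomial requirement. In factorial designs of larger width it guarantees only $w^qe^{O(q)}$, and no estimator does better in the worst case. A researcher who excludes types to gain identification should therefore inspect the size of the resulting weights, which can be done before any data are collected. We have not determined the exact base of the exponential for fixed $w\ge3$, or the largest possible ratio in Theorem 5.1(iii).

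## Appendix

### A.1 Proofs for Section 4

We first justify criterion (1). If it holds, independence gives
$$E[q\nu_t(Z)1\{T=t\}Y]=E_Q[Y^*(t)1\{T^*\in A\}],\qquad E[q\nu_1(Z)T]=Q(T^*\in A).$$
So $\lambda_Q$ is identified. Each variable on the left has second moment at most $q\max_t\|\nu_t\|_2^2$, and this quantity is at least one by (1). Since $Q(T^*\in A)\ge1/4$, Chebyshev's inequality for the three sample means yields

$$n(\mathbf R^*,A)\le Cq\max_t\|\nu_t\|_2^2.\tag{5}$$

Conversely, suppose (1) has no solution for $t=1$. Then some $h$ has $Bh=0$ and $h(A)\ne0$. Take $Q\in\mathcal Q$ with full support on $\{0,1\}^2\times\mathbf R^*$. For small $\eta$, define $Q_\eta$ by moving mass $\eta h(t^*)$ from $(0,0,t^*)$ to $(0,1,t^*)$ for each $t^*$. This changes the LATE and leaves the law of the data unchanged. The case $t=0$ is symmetric.

*Proof of Lemma 4.1.* Normalize $\|h\|_1=1$ and set $\delta=\|Bh\|_\infty$. Under $Q_\pm$, let $T^*\sim\omega$, let $Y^*(0)$ be an independent fair coin, and let $Y^*(1)$ be Bernoulli with conditional mean
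$$\frac12\pm\frac{h(T^*)}{8\omega(T^*)}\in\Big[\frac14,\frac34\Big].$$
We have $1/4\le\omega(A)\le3/4$. Hence $Q_\pm\in\mathcal Q$, and the LATEs are as stated and exceed $0.01$ in absolute value. The sign of an estimator that meets Definition 2.1 is therefore a test with error probabilities at most $1/3$.

Given $Z=z$, the two laws of $(Y,T)$ agree on $\{T=0\}$, and they agree everywhere if $Bh(z)=0$. Otherwise, each of the two points with $T=1$ has probability at least $\beta/4$ under either law, and its probabilities differ by at most $\delta/4$. The chi-squared divergence is thus at most $\delta^2/(2\beta)$ in every cell.

By the chain rule, the Kullback–Leibler divergence between the laws of the sample is at most $n\delta^2/(2\beta)$ under any assignment rule. The test requires total variation distance at least $1/3$. By Pinsker's inequality the divergence is then at least $2/9$, which proves (i).

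For (ii), use the path $Q_\eta$ defined above. The derivative of the LATE is $h(A)/Q(T^*\in A)$. The probabilities $P(Y=y,T=1\mid Z=z)$ have derivatives $\pm Bh(z)$, and they are at least $2\varepsilon$ whenever $Bh(z)\ne0$. The remaining probabilities are constant. The Fisher information is therefore at most $\delta^2/\varepsilon$, and the Cramér–Rao bound for this path gives (ii). ∎

*Proof of Lemma 4.2.* Apply Lemma A.1 below to each $L_i$, obtaining sets $S_{ij}\subseteq L_i$, coefficients $a_{ij}$, and $g_i=1-\sum_ja_{ij}$. Define
$$t_0=1_U,\qquad t_{ij}=1_{U_{i-1}\cup S_{ij}},\qquad A=\{t_{ij}:1\le i\le k,\ 1\le j\le b_i\}.$$
These types are monotone. Indeed, a cell strictly above an element of $L_i$ lies in $U_i$ but not in $L_i$.

By construction,
$$1_{U_i}=g_i1_{U_{i-1}}+\sum_ja_{ij}t_{ij},$$
and the coefficients on the right sum to one. Put $G=\prod_ig_i$ and $h(t_{ij})=a_{ij}\prod_{l>i}g_l$. Iterating gives
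$$1_{U_k}=Gt_0+\sum_{i,j}h(t_{ij})t_{ij},\qquad h(A)=1-G.$$
Set $h(t_0)=G-1$. Then $h$ sums to zero and $Bh=1_{U_k}-1_U=1_L$.

We have $|G|\ge\Gamma\ge6$. Also $|g_l|\ge1$ for all $l$, and $|g_l|\ge2$ for $1<l<k$. Hence
$$\|h\|_1\le|G|+1+4|G|\sum_{i=1}^k\prod_{l<i}|g_l|^{-1}\le13|G|+1\le16(|G|-1).$$
Since $|h(A)|\ge|G|-1$, the stated bounds follow.

Finally, the restrictions of the $t_{ij}$ to $L$ form a block triangular matrix with invertible diagonal blocks, and $t_0$ vanishes on $L$. So (1) has a solution $\nu_1$ supported on $L$. If $z_0\in D$, no type is treated at $z_0$. A solution for $t=0$ is then given by $\nu_0=-\nu_1$ on $L$, $\nu_0(z_0)=\sum_z\nu_1(z)$, and $\nu_0=0$ elsewhere. ∎

*Proof of Theorem 4.1(i).* By Dilworth's (1950) theorem, $\mathbf Z$ can be partitioned into $w$ chains. Let $z^-$ and $z^+$ be the predecessor and successor of $z$ in its chain, and let any function vanish at a neighbor that does not exist.

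For a monotone type, the vector $u(z)=t^*(z)-t^*(z^-)$ is binary and has at most one nonzero entry in each chain. Summation by parts gives
$$\sum_zf(z)u(z)=\sum_z\big(f(z)-f(z^+)\big)t^*(z).$$
Thus (1) for $t=1$ is equivalent to a system $Hf=1_A$, where $H$ has the vectors $u$ as rows and $\nu_1(z)=f(z)-f(z^+)$.

If $w=1$, the system has a binary solution. Otherwise Lemma A.2 provides a solution with $\|f\|_\infty\le q$ if $w=2$, and with $\|f\|_\infty\le qw^{q/2}$ in general. The same argument applies to $\nu_0$ after replacing $t^*$ by $1-t^*$ and reversing the order. The claim follows from (5). ∎

*Proof of Theorem 4.1(ii).* Since $N\ge1$, we may assume that $q$ exceeds a universal constant.

*Width one.* Let $t_K$ be treated at the $K$ highest cells, and take $\mathbf R^*=\{t_0,\dots,t_q\}$. Set $h(t_K)=(-1)^K$ for $0<K<q$ and $h(t_0)=h(t_q)=0$. Let $A$ consist of the $t_K$ with $K<q$ odd.

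Successive differences of $1_A$ solve (1) for $t=1$. They sum to zero because $t_q\notin A$, so their negatives solve (1) for $t=0$. Moreover, $\|h\|_1=q-1$, $|h(A)|\ge\|h\|_1/2$, and $\|Bh\|_\infty\le1$. Apply Lemma 4.1 with $\omega_0$ uniform on $\{t_0,t_q\}$ and $\beta=1/8$.

*Width two.* A factorial design of width two is $\{0,1\}\times\{1,\dots,m\}$, with the second factor ordered. Let $(K_0,K_1)$ denote the type treated at the $K_i$ highest cells of row $i$. It is monotone whenever $K_0\le K_1$.

Let $r$ be the largest even integer with $2r<m$. Consider a path with vertices $x_1,\dots,x_{2r}$, and give the edge $x_jx_{j+1}$ the value $h=(-1)^j\min\{j,2r-j\}$. The sum of $h$ over the edges at $x_j$ is $(-1)^j$ if $j\le r$ and $(-1)^{j+1}$ otherwise. Exactly half of these sums are positive among the odd-numbered vertices, and likewise among the even-numbered ones.

Label the odd-numbered vertices by $K_0\in\{1,\dots,r\}$ and the even-numbered vertices by $K_1\in\{r+1,\dots,2r\}$. Choose the labels so that, on each side, the vertex sums alternate in sign as the label increases. Every edge is now a monotone type. Add the types $(0,0)$ and $(m,m)$ with $h=0$, and let $A=\{h>0\}$.

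Each value of $Bh$ is a tail sum of an alternating sequence of signs, so $\|Bh\|_\infty\le1$. Also $\|h\|_1=r^2$. Because $h$ sums to zero, $h(A)=r^2/2$.

The types form a forest on the labels. We can therefore solve $1_A=f_0(K_0)+f_1(K_1)$ with $f_0(0)=f_1(0)=0$. Successive differences of $f_0$ and $f_1$ solve (1) for $t=1$. They sum to zero because $(m,m)\notin A$, so their negatives solve it for $t=0$. Lemma 4.1, with $\omega_0$ uniform on the two constant types and $\beta=1/8$, gives $N\ge cr^4$.

*Width at least three.* Define the rank of a cell as the sum of its positions in the ordered factors. Cells of equal rank form an antichain. The sizes $r_s$ of these levels are a constant multiple of a convolution of uniform sequences, so they are symmetric and log-concave. Their maximum equals $w$, since a largest level is a largest antichain in a product of chains (de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk, 1951).

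Let $U$ be the top level if it is a single cell, and let $U$ be empty otherwise. Let $D$ be the bottom level if it has at most two cells, and one of its cells otherwise. Let $L_1,\dots,L_k$ be what remains of the levels, listed from the top.

A positive log-concave sequence increases strictly until it reaches its maximum, and decreases strictly once it leaves it. Hence every $b_i\ge2$, and only $b_1$ and $b_k$ can equal two. At most seven cells lie outside the layers of size three or more. By (4),
$$\Gamma\ge(1+c)^{q-7}.$$
In particular $\Gamma\ge6$ for large $q$. Removing $U$ and $D$ reduces $\prod_sr_s^{r_s}$ by a factor of at most $eq$. So (4) and Lemma A.3 also give
$$\Gamma^2\ge c^q\prod_sr_s^{r_s}\ge(cw)^q.$$

Apply Lemma 4.2, and then Lemma 4.1 with $\omega_0$ concentrated on $1_U$. At every cell of $L$ some type in $A$ is treated, because $Bh=1$ there. We may therefore take $\beta=1/(4q)$, which gives $N\ge(\Gamma-1)^2/(9q)$. The two bounds on $\Gamma$ complete the proof. ∎

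*Proof of Theorem 4.2.* If the share is identified, then $1_A(t^*)=\sum_zf(z,t^*(z))$ on $\mathbf R^*$ for some $f$. Otherwise some perturbation of uniform type shares would change $Q(T^*\in A)$ without changing any law of $T^*(z)$. With $Y^*\equiv0$, this would contradict identification. Given such an $f$, the sample mean of $qf(Z,T)$ is unbiased for the share.

If $q=2$, Lemma A.2 gives a solution with $\|f\|_\infty\le2d$, and Chebyshev's inequality yields $N_{2,d}\le Cd^2$. In general, absorb the values $f(z,0)$ into one intercept. The system then has $\bar q+1$ columns and at most $q+1$ ones in each row. Lemma A.2 bounds a solution by $(\bar q+1)(q+1)^{(\bar q+1)/2}$, and the upper bound follows.

For the lower bound, order $\mathbf Z\times\{1,\dots,d-1\}$ by $(z,i)\succeq(z,i')$ when $i\le i'$. Through $(z,i)\mapsto1\{t^*(z)\ge i\}$, monotone binary types on this set correspond to maps from $\mathbf Z$ to $\{0,\dots,d-1\}$. Take $L_i=\mathbf Z\times\{i\}$ and $U=D=\emptyset$, so that $\Gamma=\gamma_q^{d-1}$. By (4), we may assume $\Gamma\ge6$. Lemma 4.2 provides $h$ and a group $A$ whose share is identified.

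Let $Y^*\equiv0$. Define $\omega$ as in Lemma 4.1, with $\omega_0$ concentrated on the zero type, and consider the type shares
$$\omega_\pm=\omega\pm\frac{h}{4\|h\|_1}\ge\frac{\omega}{2}.$$
The two shares of $A$ differ by at least $1/32$. For every $z$ and every $i\ge1$, the two values of $P(T\ge i\mid Z=z)$ differ by the same amount, $1/(2\|h\|_1)$. So only the probabilities of $T=0$ and $T=d-1$ change, and each is at least $1/(8\bar q)$.

The chi-squared divergence per observation is thus at most $4\bar q/\|h\|_1^2$. Pinsker's inequality gives $N_{q,d}\ge(\Gamma-1)^2/(18\bar q)$, and (4) completes the proof. ∎

**Lemma A.1.** For each $b\ge2$ there are sets $S_1,\dots,S_b\subseteq\{1,\dots,b\}$ whose indicators form a basis of $\mathbb R^b$ and have the following property. If $\sum_ja_j1_{S_j}$ is the vector of ones and $g=1-\sum_ja_j$, then $|g|\ge\gamma_b$ and $\sum_j|a_j|\le4|g|$.

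*Proof.* Singletons give $|g|=b-1$ and $\sum_j|a_j|=b$. It remains to obtain $|g|\ge\psi(r)$ for $r=b-2\ge1$.

Take an invertible binary $r\times r$ matrix whose inverse has an entry of absolute value $\psi(r)$ in column $s$. Write the columns of the matrix as indicators of sets $R_1,\dots,R_r$, and let $(a_1,\dots,a_r)$ be column $s$ of the inverse. Then $\sum_{j\le r}a_j1_{R_j}=1_{\{s\}}$.

Split $\{1,\dots,r\}$ according to whether $a_j>0$. Let $I$ be the part with the larger value of $\sum|a_j|$, and let $I'$ be the other part. Define
$$S_j=R_j\ \ (j\in I),\qquad S_j=R_j\cup\{r+1\}\ \ (j\in I'),$$
$$S_{r+1}=\{r+1\},\qquad S_{r+2}=\{1,\dots,b\}\setminus\{s\}.$$
The indicators are independent, as is seen by examining coordinate $r+2$, then coordinates $1,\dots,r$, then coordinate $r+1$. The vector of ones has coefficients $a_1,\dots,a_r$, followed by $a_{r+1}=-\sum_{I'}a_j$ and $a_{r+2}=1$. Hence $g=-\sum_Ia_j$, so $|g|\ge\psi(r)\ge1$. Finally, $\sum_{j\le b}|a_j|\le3|g|+1\le4|g|$. ∎

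**Lemma A.2.** Let $H$ be a binary matrix with $m$ columns and at most $v\ge1$ ones in each row. Suppose $Hf=y$ is solvable for a binary vector $y$. Then some solution has $\|f\|_\infty\le mv^{m/2}$. If the columns split into two groups such that each row has at most one nonzero entry in each group, some solution has $\|f\|_\infty\le m$.

*Proof.* Solve a nonsingular subsystem of maximal size and set the other coordinates to zero. In Cramer's rule the denominator is a nonzero integer. Expanding the numerator along $y$ bounds it by $m\Delta$, where $\Delta\ge1$ bounds the absolute values of the minors of $H$. Hadamard's inequality allows $\Delta=v^{m/2}$.

In the second case we may take $\Delta=1$. If a square submatrix has a row with at most one nonzero entry, expand along that row and use induction. Otherwise its two groups of columns have the same sum, and it is singular. ∎

**Lemma A.3.** A finite positive log-concave sequence $(r_s)$ with sum $q$ and maximum $w$ satisfies $\sum_sr_s\log(w/r_s)\le Cq$.

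*Proof.* Extend the sequence by zeros and consider one side of a mode. Let $j$ be the least distance from the mode at which $r_s<w/e$. Then $jw\le eq$. By log-concavity, $r_s\le we^{-i}$ at all distances of at least $ij$. At those distances $r_s\log(w/r_s)\le w(i+1)e^{-i}$. This side therefore contributes at most $jw\sum_{i\ge0}(i+1)e^{-i}\le Cq$. ∎

### A.2 Proofs for Section 5

*Proof of Theorem 5.1(i).* The first inequality holds by definition. Let $\kappa$ be square integrable with $\Upsilon\kappa=\ell$. Let $F_t$ be the law of $Y^*(t)$ given $T^*\equiv t$, and set
$$m_t(z)=\int\kappa(y,t,z)\,dF_t(y).$$
Since $p_a,p_n>0$, the function $\kappa(\cdot,t,\cdot)$ is square integrable under $F_t\otimes P_Z$.

By Assumption 5.1(ii), the identity $\Upsilon\kappa=\ell$ also holds almost surely under $F_0\otimes F_1\otimes Q_{T^*}$. Integrating out $(y_0,y_1)$ and using Fubini's theorem shows that $\tilde\kappa(T,Z)=m_T(Z)$ satisfies $\Upsilon\tilde\kappa=\ell$.

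Now condition on $Z=z$ and keep only the contributions of the two constant types. Jensen's inequality gives
$$\operatorname{Var}(\kappa\mid z)\ge\min_x\{p_a(m_1(z)-x)^2+p_n(m_0(z)-x)^2\}=\frac{p_ap_n}{p_a+p_n}\big(m_1(z)-m_0(z)\big)^2.$$
On the other hand, $\operatorname{Var}(\tilde\kappa\mid z)\le(m_1(z)-m_0(z))^2/4$.

The function $\tilde\kappa-E[\tilde\kappa\mid Z]+E\tilde\kappa$ has the same image under $\Upsilon$ as $\tilde\kappa$, and its variance is $E\operatorname{Var}(\tilde\kappa\mid Z)$. Therefore $V_T\le\frac14(1/p_a+1/p_n)\operatorname{Var}\kappa$. Taking the infimum over $\kappa$ proves the claim. ∎

In the next two proofs we write a function of $(T,Z)$ as $\kappa=\kappa_0(Z)+\nu(Z)T$. With $p(Z)=P(T=1\mid Z)$, it satisfies

$$\operatorname{Var}\kappa\ge E[p(Z)(1-p(Z))\nu(Z)^2].\tag{6}$$

*Proof of Theorem 5.1(ii).* Let $Z_1,\dots,Z_k$ be independent Bernoulli variables with mean $\rho=(1/2-p_a)/(1-p_a-p_n)$. Besides the always-takers and never-takers, there are $k$ types of equal share, and type $j$ has $T=Z_j$. Let $\ell$ be the indicator of these $k$ types. Put $v=\rho(1-\rho)$ and $\xi_j=(Z_j-\rho)/v$.

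If $\kappa_0+\nu T$ solves $\Upsilon\kappa=\ell$, then

$$E\nu=0\quad\text{and}\quad E[\nu Z_j]=1\ \text{ for all }j.\tag{7}$$

Hence $E[\nu\sum_j\xi_j]=k/v$. By (6) and the Cauchy–Schwarz inequality,
$$V_T\ge\frac{(k/v)^2}{E\big[(\sum_j\xi_j)^2/\{p(Z)(1-p(Z))\}\big]}=\frac{k}{(4+o(1))v}.$$
The last step uses that $p(Z)\in[p_a,1-p_n]$ converges in probability to $1/2$, and that $E(\sum_j\xi_j)^4=O(k^2)$.

Let each potential outcome independently report the label of the unit's type with probability $1-\eta$, and a uniformly drawn label otherwise. Assumption 5.1 holds for $\eta>0$, and $V_T$ does not depend on $\eta$. For the two constant labels $y$, set $\nu_y^0=\nu_y^1=\sum_i\xi_i$. For label $j$, set
$$\nu^1_j=\xi_j+\frac{1-Z_j}{1-\rho}\sum_{i\ne j}\xi_i,\qquad \nu^0_j=\xi_j+\frac{Z_j}{\rho}\sum_{i\ne j}\xi_i.$$
All these functions satisfy (7). With $\theta=p_n/(p_a+p_n)$, it follows that
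$$\kappa=\theta\,T\nu_Y^1(Z)-(1-\theta)(1-T)\nu_Y^0(Z)$$
solves $\Upsilon\kappa=\ell$.

At $\eta=0$, a unit of type $j$ has $|\kappa|\le|\xi_j|$. Consequently
$$E\kappa^2\le\big(p_a\theta^2+p_n(1-\theta)^2\big)\frac kv+\frac1v=\frac{p_ap_n}{p_a+p_n}\,\frac kv+\frac1v.$$
This second moment is continuous in $\eta$. Letting $k\to\infty$, with $\eta>0$ small enough for each $k$, gives $\liminf V_T/V\ge\frac14(1/p_a+1/p_n)$. ∎

*Proof of Theorem 5.1(iii).* Let $q=3r$, and take $S_j$, $a_j$, and $g$ from Lemma A.1 with $b=r$. Let $\mathbf Z=\{1,\dots,r\}\times\{1,2,3\}$. For $u\in\{1,2\}$, let $t_{ju}$ be treated on $(S_j\times\{u\})\cup\{(j,3)\}$. Add a never-taker, give all $2r+1$ types equal shares, and let $A=\{t_{11},\dots,t_{r1}\}$.

Set $h(t_{j1})=a_j$ and $h(t_{j2})=-a_j$, with $h=0$ at the never-taker. Then $h$ sums to zero, $\|Bh\|_\infty=1$, and $h(A)=1-g$. Any solution $\kappa_0+\nu T$ satisfies $E[\nu(Z)Bh(Z)]=1-g$, so $E\nu^2\ge(1-g)^2$. Since $1/(2r+1)\le p(z)\le1/2$, inequalities (6) and (4) yield
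$$V_T\ge\frac{(\gamma_r-1)^2}{4r+2}\ge(cq)^{q/3}.$$

Next let $\phi$ solve $\sum_{x\in S_j}\phi(x)=1$ for all $j$. On the three copies of $\{1,\dots,r\}$, define
$$\nu^0=(\phi,\,0,\,0),\qquad \nu^1=(0,\,-\phi,\,1).$$
Both vectors solve (1) for $t=1$. Hence $\kappa=qT\nu^Y(Z)$ solves $\Upsilon\kappa=1_A$ for a binary outcome.

Let $Y^*(0)$ be an independent fair coin. Let $Y^*(1)$ equal $1_A(T^*)$, flipped independently with probability $\eta$. At $\eta=0$, $\kappa$ equals $q$ when $T^*=t_{j1}$ and $Z=(j,3)$ for some $j$, and it is zero otherwise. So $E\kappa^2=qQ(T^*\in A)<q/2$. For small $\eta>0$, Assumption 5.1 holds and $V\le q$. ∎

### A.3 Details for Section 3

A type $(K,J)$ with $K\le m$ is treated in all cells with $s>K$ and in the cell $(J,K)$. The weights (3) therefore sum over its treated cells to
$$b\sum_{s>K}(1-b)^{m-s}+(1-b)^{m-K}=1.$$
No type is treated at $s=0$, so $\nu_0$ is obtained as in the proof of Lemma 4.2.

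Set $h(K,J)=(1-b)^{K-1}$ for $K\le m$, and $h=0$ at the never-taker. Then $Bh(j,0)=0$, and for $s\ge1$,
$$Bh(j,s)=b\sum_{K<s}(1-b)^{K-1}+(1-b)^{s-1}=1.$$

For $b=5$ and $m=10$, we have $\|h\|_1=5(4^{10}-1)/3=1{,}747{,}625$ and $|h(A)|=\frac35\|h\|_1$. Apply Lemma 4.1(i) with $\omega_0$ concentrated on the never-taker and $\beta=1/200$. Then $\omega(A)=3/4$, the LATEs are $\pm0.1$, and
$$n\ge\|h\|_1^2/450>6\times10^9.$$
The share with $K=10$ is about $0.4$, so take-up at the highest subsidy is about $0.75-0.8\times0.4=0.43$.

Finally, in every subsidized cell, $P(Y=1,T=1\mid Z)$ is larger under $Q_+$ than under $Q_-$ by $1/(4\|h\|_1)$. Mix each population with a share $1/(1+4\|h\|_1)$ of units who accept every positive subsidy and no other offer. Give these units $Y^*(0)=0$, with $Y^*(1)=0$ under $Q_+$ and $Y^*(1)=1$ under $Q_-$. The two laws of $(Y,T,Z)$ then coincide.
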